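\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Severe Penalties Raise Crime in the Inspection Game\\
with Few Fixed Opponents and Long-Range Proportional Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Inspection Game the equilibrium crime rate is the ratio $k/r$ of the
inspection cost to the inspector's reward, whatever the penalty $p$ and the
crime gain $g$. Simulations of proportional imitation in finite, well-mixed
populations indicate that demographic noise makes large penalties effective.
We prove that the effect is reversed in large populations in which each player
has a bounded number of fixed opponents and role models are drawn from across
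the society. If citizens have $d$ opponents, inspectors have $d'$, and
$p>dg+d'k$, then with high probability all four strategies coexist for an
exponentially long time. During that time the long-run odds of crime exceed
the equilibrium odds by a factor that lies, asymptotically, between
$p/(dg+d'k)$ and $p/g$. For $d=d'=1$ we find the limiting crime rate exactly.
On every network of bounded degree with uniformly drawn role models, and for
all $p$ above a threshold independent of the population size, crime fixates
with probability tending to one. Severe penalties also push the mean crime
frequency towards one, over long polynomial times, when only a small fixed
fraction of the observations is long-range. These results assume a mixed
initial state in which a positive fraction of the citizens are criminals facing
no active inspector, as is the case when initial strategies are chosen
independently.
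\end{abstract}

\section{Introduction}\label{sec:intro}

The economic theory of crime starts from the premise that a heavier sanction
makes offending less attractive \cite{Becker}. Tsebelis observed that the
conclusion changes once the police also respond to incentives \cite{Tsebelis}.
In the Mixed-Strategy Nash Equilibrium (MSNE) of his Inspection Game, citizens
offend just often enough to leave inspectors indifferent. The crime rate is
therefore $k/r$, and the penalty $p$ affects only the inspection rate. This
paradox survives under the replicator dynamics, whose time averages equal the
MSNE \cite{Andreozzi,HS}, although the penalty does matter in laboratory
experiments \cite{Rauhut}.

Ishikawa and Fontanari \cite{IF} proposed that finite populations provide the
way out. In their model, randomly matched citizens and inspectors compare
realized payoffs with those of another random pair and imitate in proportion to
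the difference. Their simulations show that a sufficiently large penalty
eradicates crime, and they name social networks as a direction for further work.
Related games have been simulated on lattices and networks \cite{PDH,PS,Li}. In
particular, Perc, Donnay and Helbing \cite{PDH} found a non-monotone response of
crime to incentives in a spatial game with three strategies. It is also known
that strengthening one competitor in a cyclic system can harm it
\cite{Frean,Berr}. We know of no theorem, however, that determines the effect
of the penalty on crime under imitation on a sparse network.

Here we keep the payoffs and the imitation rule of \cite{IF} and change the
matching. Each player meets only a bounded number of fixed opponents, as when
officers are assigned to beats, while news of other people's payoffs still
travels widely. Treating the interaction network and the imitation network as
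separate objects follows \cite{ONP}. The population size tends to infinity with
the degrees bounded, and the initial state is mixed in the sense of
Sec.~\ref{sec:id}.

Our results show that severe penalties then increase crime. First, suppose that
citizens have $d$ opponents, inspectors have $d'$, $p>dg+d'k$, and role models
are drawn uniformly or from a sufficiently good expander. Then coexistence lasts
exponentially long and, up to an arbitrarily small error, the long-run crime
rate $\bar x$ satisfies
\begin{equation}\label{odds}
\frac{p}{dg+d'k}\;\le\;\frac{\bar x/(1-\bar x)}{k/(r-k)}\;\le\;\frac pg .
\end{equation}
The odds of crime thus grow in proportion to the penalty, whatever the shape of
the network. For $d=d'=1$ the constant of proportionality is found exactly
(Theorem~\ref{thm:rate}). Second, a small amount of long-range information is
enough. If the observation kernel is doubly stochastic and a fixed fraction of
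observations is uniform, then for large $p$ the expected crime frequency over
long polynomial times is $1-O(1/p)$ on every network of bounded degree
(Theorem~\ref{thm:weak}). This covers a society of many weakly coupled
communities of the kind studied in \cite{IF}. Third, and most importantly, we
settle the final outcome. With uniformly drawn role models, the probability
that crime is ever eradicated tends to zero, uniformly over all networks of a
given maximal degree and all penalties above a fixed threshold
(Theorem~\ref{thm:fix}). Even a penalty that grows arbitrarily fast with the
population ends in universal crime.

Section~\ref{sec:ig} defines the game on a network and Sec.~\ref{sec:id} the
imitation dynamics. In Sec.~\ref{sec:bal} we derive the relations that replace
the replicator equations, and in Sec.~\ref{sec:rate} we use them to find the
long-run crime rate. Section~\ref{sec:fp} contains the estimates that are
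uniform in $p$, including the fixation theorem. Section~\ref{sec:disc} discusses
the mechanism and the scope of the results. The elementary bounds on transition
rates are collected in Appendix~\ref{app}.

\section{The Inspection Game on a network}\label{sec:ig}

A citizen is either a criminal or law-abiding, and an inspector is either active
or idle. A crime yields $g>0$ and, if inspected, costs $p>g$. An inspection
costs $k>0$ and, if it meets a crime, earns $r>k$. We write
\[
q=p-g,\qquad s=r-k .
\]
In the MSNE citizens offend with probability $k/r$ and inspectors are active
with probability $g/p$.

The $N$ citizens and $M$ inspectors are the two sides of a simple bipartite
graph with $L$ links. All degrees lie between $1$ and $D$, so that
$\max(N,M)\le L\le D\min(N,M)$. Each player uses one strategy on all its links.
A link is of one of four types:
\[
\begin{array}{cllc}
\text{type}&\text{citizen}&\text{inspector}&\text{payoffs}\\ \hline
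o&\text{law-abiding}&\text{idle}&(0,0)\\
w&\text{criminal}&\text{idle}&(g,0)\\
a&\text{criminal}&\text{active}&(-q,s)\\
b&\text{law-abiding}&\text{active}&(0,-k)
\end{array}
\]
The same letters denote the fractions of links of each type, and we put
\[
x=w+a,\qquad n=1-x,\qquad y=a+b,\qquad z=1-y .
\]
There are $X$ criminals, $m=N-X$ law-abiding citizens, $Y$ active inspectors and
$Z=M-Y$ idle ones. The network is \emph{$(d,d')$-regular} if all citizens have
degree $d$ and all inspectors degree $d'$. In that case $x=X/N$, $y=Y/M$, and
the population size ratio is $M/N=d/d'$.

A criminal is \emph{unwatched} if all its inspectors are idle. Let $S$ be the
number of unwatched criminals and $\sigma=S/N$. Counting links gives
\begin{equation}\label{count}
S\le wL,\qquad S\le DZ,\qquad X-S\le aL,\qquad m\le nL\le Dm,\qquad
Z\le zL\le DZ .
\end{equation}
On a regular network we also have $\sigma\le w\le z$ and $x-\sigma\le da$.

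\section{Imitation dynamics}\label{sec:id}

Fix $\Delta\ge\max(g,q,k,s)$ and a doubly stochastic matrix $K$ indexed by the
links, called the observation kernel. Each link $e$ becomes focal at rate
$\Delta$ and then picks a model link $e'$ with probability $K(e,e')$. The
citizen of $e$ copies the citizen of $e'$ with probability $(f'-f)_+/\Delta$,
where $f$ and $f'$ are their payoffs on $e$ and $e'$. Independently, the
inspector of $e$ does the same with the inspector of $e'$. This is the
proportional imitation rule \cite{Schlag,IF}. It produces the following moves,
whose rates are to be multiplied by $K(e,e')$:
\begin{equation}\label{moves}
\begin{array}{llccc}
\text{move}&\text{effect}&\text{focal type}&\text{model type}&\text{rate}\\ \hline
\text{offence}&\text{citizen becomes criminal}&o,\ b&w&g\\
\text{reform}&\text{citizen becomes law-abiding}&a&o,\ b&q\\
\text{activation}&\text{inspector becomes active}&o,\ w&a&s\\
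\text{withdrawal}&\text{inspector becomes idle}&b&o,\ w&k
\end{array}
\end{equation}
Two moves can coincide only when the focal type is $b$ and the model type is
$w$. An offence and a withdrawal then occur together at rate
\[
\chi=gk/\Delta\le\min(g,k),
\]
which is included in both listed rates. We also allow $\chi=0$, which describes
citizens and inspectors who revise at independent times. The generator of the
chain is denoted by $\cL$.

Let $J$ be the uniform kernel, $J(e,e')=1/L$. With $K=J$ and the smallest
admissible $\Delta$, the chain on the complete bipartite graph is that of
\cite{IF} in continuous time. The only difference is that we sample models with
replacement, which changes the rates by factors $1-1/N$ and $1-1/M$. On any
network with $K=J$, the citizens eventually reach $X=0$ or $X=N$ and stay
there. Indeed, from $0<X<N$ a sequence of offences leads to $X=N$ if $w>0$, and
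a sequence of reforms leads to $X=0$ if $w=0$. As in \cite{IF}, $\rho_0$ is the
probability of reaching $X=0$.

We call a state \emph{$\delta$-mixed} if $S\ge\delta N$, $m\ge\delta N$ and
$Y\ge\delta M$. If initial strategies are independent, with crime probability
$x_0\in(0,1)$ and inspection probability $y_0\in(0,1)$, then
$\E\sigma\ge x_0(1-y_0)^D$. By the bounded differences inequality, such a state
is $\delta$-mixed, for a suitable $\delta>0$, except with probability
exponentially small in $N$.

The complete graph is special because a single active inspector makes $S=0$.
If $K=J$, $S=0$ and $m\ge1$, every criminal reforms at rate at least $q/L$,
reforms preserve $S=0$, and all other rates are bounded in $p$. Hence
$\rho_0\to1$ as $p\to\infty$ on a fixed network started with $S=0$ and $m\ge1$.
This is the high-penalty effect seen in \cite{IF}.

\section{Balance equations}\label{sec:bal}

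On a network the frequencies $x$ and $y$ obey no closed system of equations,
because neighbours are correlated. Two equations and two inequalities will
nevertheless suffice. Let the network be $(d,d')$-regular, let
$v=(x,y,b,\sigma)$, and let $\cL_J$ be the generator for $K=J$. For a smooth
function $f$ of $v$ we write $\dot f=\nabla f\cdot\cL_Jv$. This operation obeys
the product and chain rules.

\begin{lemma}\label{lem:drift}
At every state with $y>0$, the frequencies and the ratio $\beta=b/y$ satisfy
\begin{align}
\dot n&=d\,n\,(qa-gw)=d\,n\,(pa-gx),\label{dn}\\
\dot z&=d'z\,(kb-sa),\label{dz}\\
\dot\sigma&\ge d\,\sigma\bigl[(gn-(dg-\chi)b)_+-d'sa\bigr],\label{ds}\\
\dot\beta&\le(dq+d's)\,n-(dg-\chi)\,w\beta.\label{db}
\end{align}
If $d=d'=1$, then $\dot\sigma=\sigma\,[gn-(g-\chi)b-sa]$.
\end{lemma}

\begin{proof}
The total rates of offences, reforms, activations and withdrawals are $gwnL$,
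$qanL$, $sazL$ and $kbzL$. Since $L=dN=d'M$, this gives (\ref{dn}) and
(\ref{dz}).

An unwatched criminal cannot reform. It ceases to be unwatched when one of its
$d$ inspectors is activated, which happens at total rate $dd'sa$. A law-abiding
citizen with $j$ active inspectors becomes an unwatched criminal at rate $dgw$
if $j=0$, at rate $\chi w$ if $j=1$, and at rate $0$ otherwise. In all cases
the rate is at least $w[dg-(dg-\chi)j]$, because $j\ge2$ forces $d\ge2$ and so
$2\chi\le dg$. The numbers $j$ sum to $bL$. The total creation rate is
therefore at least $wL\,(gn-(dg-\chi)b)_+$, and $w\ge\sigma$ gives (\ref{ds}).
If $d=d'=1$, then $w=\sigma$ and the inspector of a criminal cannot withdraw, so
the count is exact.

Links of type $b$ arise from type $a$ by a reform and from type $o$ by an
activation, at total rate at most $(dqna+d'sao)L\le(dq+d's)nyL$. A link of type
$b$ whose inspector has $j$ law-abiding neighbours changes type at rate
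$dgw+jkz-\chi w$. By Cauchy--Schwarz, the sum of $j^2$ over active inspectors is
at least $(bL)^2/Y=d'Lb^2/y$. Thus
\[
\dot b/y\le(dq+d's)n-(dg-\chi)w\beta-d'kz\beta^2 .
\]
By (\ref{dz}), $-\beta\dot y/y\le d'kz\beta^2$. Adding the two inequalities
gives (\ref{db}).
\end{proof}

The penalty does not appear in (\ref{ds}), since unwatched criminals never pay
it.

\section{The long-run crime rate}\label{sec:rate}

Let $\|K-J\|$ be the operator norm on $\ell^2$. It vanishes for uniform
observation. It is small when each link observes a large but bounded number of
other links, arranged as a good expander.

\begin{theorem}\label{thm:rate}
Fix $d$, $d'$, $\chi$ and the payoffs, with $p>dg+d'k$, and let $\delta>0$.
There are $c,T_0,N_0>0$ with the following property. Take any $(d,d')$-regular
network with $N\ge N_0$, any kernel with $\|K-J\|\le c$, and any $\delta$-mixed
initial state. With probability at least $1-e^{-cN}$:
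\begin{enumerate}
\item[(i)] $x$, $n$, $y$ and $z$ stay above $c$ until time $e^{cN}$.
\item[(ii)] On every subinterval of $[0,e^{cN}]$ of length at least $T_0$, the
time averages satisfy $|\bar a/\bar y-k/r|\le\delta$ and
\begin{equation}\label{bounds}
\frac{kp}{kp+s(dg+d'k-\chi)}-\delta\;\le\;\bar x\;\le\;\frac{kp}{kp+sg}+\delta .
\end{equation}
\item[(iii)] If $d=d'=1$, then on the same intervals
\begin{equation}\label{exact}
\Bigl|\bar x-\frac{kp}{kp+s(g+k-\chi)}\Bigr|\le\delta .
\end{equation}
\end{enumerate}
\end{theorem}

The proof adapts two classical tools for Lotka--Volterra systems, average
Lyapunov functions and time averages of logarithmic derivatives \cite{HS}, to
the inequalities of Lemma~\ref{lem:drift}.

\begin{proof}
Here $C$ denotes constants that depend only on $d$, $d'$, $\chi$ and the
payoffs. The hypothesis gives $q>d'k$ and $p>dg$. It also gives $\chi<g$,
because $\Delta\ge q>k$.

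\emph{Step 1: a Lyapunov function.} For positive $A_1,A_2,A_3$ let
\[
V_0=\frac{A_1}{d}\log n+\frac{A_2}{d'}\log z+\frac{A_3}{d}\log\sigma
+\frac1{d'}\log y .
\]
We have $(n-db)_+\ge z(n-db)\ge o-(d+1)yz$, and
$\dot y/(d'y)=z(s-r\beta)\ge sw-ko-rw\beta$. Lemma~\ref{lem:drift} therefore
gives
\[
\dot V_0\ge(A_3g-k)\,o+(s-A_1g)\,w+(A_1q-A_2s-A_3d's)\,a+A_2k\,b-C(yz+w\beta).
\]
Take $A_3$ slightly above $k/g$, $A_1$ slightly below $s/g$, and $A_2$ small.
Since $q>d'k$, all four coefficients are then positive, and so
$\dot V_0\ge c_0-C(yz+w\beta)$ with $c_0>0$.

Next let $f_1=y(x-n)$ and $f_2=x\beta$. We have $|\dot x|\le Cnx$, and
\[
(sa-kb)(x-n)=sa+kb-2san-2kbx\ge\min(k,s)\,y-2rnx .
\]
Together with (\ref{db}) and $nw\beta\le nx$, this yields
\[
\dot f_1\ge d'\min(k,s)\,yz-Cnx,\qquad \dot f_2\le Cnx-(dg-\chi)w\beta .
\]
Adding a large multiple of the bounded function $f_1-f_2$ to $V_0$, we obtain a
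function $V$ such that, with $P=nyz\sigma$ and some $c_0'>0$,
\begin{equation}\label{V}
\dot V\ge c_0-Cnx,\qquad C\log P-C\le V\le c_0'\log P+C .
\end{equation}

\emph{Step 2: the chain follows its drift.} Let $0<\delta_1<\delta^4$ and
$0<\iota<1$ be constants, to be chosen below. Let $\tau$ be the first time that
$P<\delta_1$, and note that $P\ge\delta^4$ initially. We claim that, for small
$c$ and large $N$, with probability at least $1-e^{-cN}$,
\begin{equation}\label{follow}
\Bigl|f(t_2)-f(t_1)-\int_{t_1}^{t_2}\dot f\,dt\Bigr|\le\iota\,(1+t_2-t_1)
\qquad(0\le t_1\le t_2\le\tau\wedge e^{cN})
\end{equation}
for each $f\in\{n,\log n,\log y,\log z,\log\sigma,V\}$.

Indeed, the effect of a revision depends on the model link only through its
type. Each coordinate of $\cL v-\cL_Jv$ is therefore a sum of four terms
$N^{-1}\langle u,(K-J)u'\rangle$, where $u$ is bounded and $u'$ is the indicator
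of a type. Hence $\cL f=\dot f+O(\|K-J\|+1/N)$ before $\tau$. Up to $\tau$ the
jumps of $f$ are $O(1/N)$ and occur at rate $O(N)$. If $\mathcal M$ is the
stopped Dynkin martingale of $f$, it follows that
$\exp(\pm\lambda N\mathcal M_t-C'\lambda^2Nt)$ is a supermartingale for
$0<\lambda\le1$, with $C'$ depending on $\delta_1$. So $\mathcal M$ oscillates
by more than $\iota/2$ in a given unit interval with exponentially small
probability. A union bound proves the claim. We now work on the event
(\ref{follow}).

\emph{Step 3: persistence.} Let $T\ge1$, assume $\iota(1+T)\le1$, and consider
an interval $I\subset[0,\tau\wedge e^{cN}]$ of length $T$ on which
$P\le\delta_2$. The drifts of $\log n$ and $\log y$ are bounded, so $n$ and $y$
vary on $I$ by a factor of at most $e^{CT}$. If each of them exceeds $1/T$
somewhere in $I$, then $\sigma^2\le z\sigma\le\delta_2T^2e^{2CT}$ on $I$. For
$\delta_2=\delta_2(T)\le\delta^4$ small enough, one of $n$, $y$, $\sigma$ is
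thus at most $1/T$ throughout $I$. By (\ref{dn}),
\[
\dot n\le-dg\,nx+dp/T\quad\text{if }y\le1/T,\qquad
\dot n\ge(p-dg)\,nx-p/T\quad\text{if }\sigma\le1/T,
\]
where the second bound uses $da\ge x-\sigma$. In all three cases
$\int_Inx\,dt\le C$. By (\ref{V}), $V$ increases over $I$ by at least
$c_0T-C$. Fix $T$ so that this is positive.

Suppose that $P(t)<\delta_2$ for some $t\le\tau\wedge e^{cN}$. At the last
entrance time $t_1\le t$ into $\{P<\delta_2\}$ we have $P\ge\delta_2/2$, if $N$
is large. Cutting $[t_1,t]$ into intervals of length $T$ and a remainder gives
$V(t)\ge V(t_1)-CT$. By (\ref{V}), $P(t)\ge\delta_3$, where
$\delta_3\in(0,\delta_2)$ depends on neither $\delta_1$ nor $\iota$. Choosing
$\delta_1=\delta_3/2$ forces $\tau>e^{cN}$. Since $x\ge\sigma$, this proves (i).

\emph{Step 4: time averages.} The functions $\log n$, $\log z$ and
$\log\sigma$ are now bounded. Averaging (\ref{dn})--(\ref{ds}) gives, up to
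errors $O(\iota+1/T_0)$,
\[
p\bar a=g\bar x,\qquad k\bar b=s\bar a,\qquad
g\bar n\le(dg-\chi)\bar b+d's\bar a .
\]
The last relation is an equality if $d=d'=1$. The second says that
$\bar a/\bar y=k/r$. Using also $\bar n\ge\bar b$, we find with the same errors
\[
\frac{sg}{kp}\,\bar x\;\le\;1-\bar x\;\le\;\frac{s(dg+d'k-\chi)}{kp}\,\bar x ,
\]
with equality on the right if $d=d'=1$. Taking $\iota$ small and $T_0$ large
proves (ii) and (iii).
\end{proof}

For example, take $g=r=4$, $k=1$ and the smallest $\Delta$, as in \cite{IF}. The
MSNE crime rate is $0.25$. With one inspector per citizen, (\ref{exact}) gives
$\bar x\approx0.43$ at $p=10$ and $\bar x\approx0.87$ at $p=100$. With $d=1$ and
$d'=10$, (\ref{bounds}) gives $\bar x>0.70$ at $p=100$.

\subsection{Moderate penalties}

The condition in Theorem~\ref{thm:rate} involves the degrees. For stationary
states, the direction of the departure from the MSNE does not. Consider a
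society of infinitely many copies of one finite network, with uniform
observation. A law $\nu$ on the states of one copy has mean link frequencies
$o,w,a,b$. Let $\cL_\nu$ generate the moves (\ref{moves}) on one copy when the
model type is drawn from these frequencies. We call $\nu$ an \emph{interior rest
point} if $\nu\cL_\nu=0$ and $0<x,y<1$.

\begin{proposition}\label{prop:rest}
If $p>g+k$, every interior rest point has $x>k/r$. If $\chi=0$, then at every
interior rest point $x-k/r$ has the same sign as $p-g-k$.
\end{proposition}

\begin{proof}
Stationarity of the means of $X$ and $Y$ gives $pa=gx$ and $ra=ky$. Hence
$a,w>0$, and $x-k/r=-\Gamma/y$ with $\Gamma=a-xy$. The generator $\cL_\nu$ is
irreducible. From any state, offences and then activations make all links of
type $a$, reforms and then withdrawals make them all of type $o$, and offences
and activations then lead to any state.

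We compare $\nu$ with a product measure, as in the relative entropy method
\cite{Yau}. Let $\nu_0$ be the product law with crime probability $x$ and
inspection probability $y$, and let $f=\nu/\nu_0$. The inequality
$\log u\le u-1$ gives
\begin{equation}\label{ent}
0=\nu(\cL_\nu\log f)\le\nu_0(\cL_\nu f)=\nu(\Phi),\qquad
\Phi=(\nu_0\cL_\nu)/\nu_0,
\end{equation}
with equality only if $\nu=\nu_0$. Since $\nu_0$ is a product, $\Phi$ is a sum
over links of one function $\varphi$ of the link type. A change of the focal
link from type $i$ to type $j$ at rate $u$ contributes $-u$ to $\varphi_i$ and
$u\,\nu_0(i)/\nu_0(j)$ to $\varphi_j$. As $\nu_0(\Phi)=0$, we get
$\nu(\Phi)=L\Gamma\Theta$, where
$\Theta=\varphi_o+\varphi_a-\varphi_w-\varphi_b$.

Offences and activations contribute $0$ to $\Theta$. Reforms contribute
$-qn-qx=-q$, and withdrawals contribute $kz+ky=k$. The double move replaces
$b\to a$ and $b\to o$, each at rate $\chi w$, by $b\to w$ at that rate. This
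adds $\chi w\,[1-ny/(xz)-1/x-1/z]=-\chi w/(xz)$. Thus
\[
\Theta=g+k-p-\chi w/(xz),\qquad \Gamma\Theta\ge0 .
\]
If $\Gamma\Theta=0$, then $\nu=\nu_0$, so $\Gamma=0$ and $\Phi\equiv0$. Taking
the mixed difference of $\Phi$ in the two ends of one link gives $\Theta=0$ as
well. Hence $\Gamma$ and $\Theta$ have the same sign, which proves both claims.
\end{proof}

The proposition makes no claim about the existence or stability of rest points.

\section{Finite population analysis}\label{sec:fp}

We now drop regularity and look for bounds that are uniform in the penalty.
Throughout this section $K\ge\varepsilon J$ entrywise, for a fixed
$\varepsilon>0$. A fraction $\varepsilon$ of the observations is thus uniform,
and the rest may be local. Unless stated otherwise, the constants $c$ and $C$
depend only on $g,k,r,D$ and $\varepsilon$. No constant in this section depends
on $p$, $\chi$ or the network.

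For $0<\gamma\le1/4$ and states with $S\ge1$, define
\[
Q=\sigma\,\frac ZM\Bigl(\frac{m+1}{X}\Bigr)^{\gamma}.
\]
By (\ref{count}) and $X\ge S$,
\begin{equation}\label{Qb}
D^{-2}\sigma^2\Bigl(\frac{m+1}N\Bigr)^\gamma\le Q\le\sigma^{1-\gamma}\le1 .
\end{equation}

\begin{lemma}\label{lem:Q}
There are constants $c_1,C_1>0$ such that the following holds with
$\gamma=C_1/q$, whenever $q\ge4C_1$. If $\theta>0$, $m\ge\max(1,\theta\gamma)$
and $S\ge2D\max(1,\theta)$, then
\begin{equation}\label{LQ}
\cL Q^{-\theta}\le\theta\,Q^{-\theta}\bigl[C_1\gamma-c_1(1-\sigma)\bigr].
\end{equation}
In particular $\cL\log Q\ge c_1(1-\sigma)-C_1\gamma$ if $m\ge1$ and $S\ge2D$.
\end{lemma}

\begin{proof}
In a given jump, let $u$ be the total increase and $u'$ the total decrease of
the three terms of $\theta\log Q$. We shall see that $u'\le2$. The relative
change of $Q^{-\theta}$ is then
\[
e^{u'-u}-1\le(e^{u'}-1)-(1-e^{-u})\le4u'-\tfrac12\min(u,1).
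\]
We sum these terms with the rates of Appendix~\ref{app}, noting that
$Z\ge S/D\ge2\max(1,\theta)$.

Only offences and activations have $u'>0$. An offence has
$u'\le\theta\gamma(1/m+1/X)\le2$, so by (\ref{A1}) offences contribute at most
$C\theta\gamma$. An activation loses at most $2\theta/Z\le1$ through $Z$. If it
lowers $S$, it loses at most $2D\theta/S\le1$ more. By (\ref{A4}), activations
contribute at most $C\theta\min(1,aN/S)$. This is at most $C\theta aN/X$,
because $X\le S+DaN$.

For the gains we use three disjoint classes of jumps. A reform has
$u\ge\theta\gamma N/(3mX)$. A withdrawal has $u\ge\theta/(2Z)$. An offence by a
citizen with no active inspector has $u\ge\theta/(2S)$. Each of these lower
bounds is at most $1$. By (\ref{A2}) and (\ref{A3}), the three classes
contribute at most $-c\theta\gamma q\,aN/X$, $-c\theta b$ and
$-c\theta(m/L-b)_+$. Altogether,
\[
\cL Q^{-\theta}\le\theta Q^{-\theta}
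\bigl[C\gamma-c\,m/N-(c\gamma q-C)\,aN/X\bigr].
\]
Take $C_1=\gamma q$ large, and use $N/X\ge1$ and $1-\sigma\le m/N+Da$, to obtain
(\ref{LQ}). Dividing by $\theta$ and letting $\theta\to0$ gives the last claim.
\end{proof}

\subsection{Weakly coupled communities}

\begin{theorem}\label{thm:weak}
Fix $g,k,r,D$ and $\varepsilon,\delta,A>0$. There are $p_0$ and $C$ such that,
for every $p\ge p_0$, every network with degrees at most $D$, every doubly
stochastic $K\ge\varepsilon J$, every $\delta$-mixed initial state and every
$0<T\le N^A$,
\[
\E\,\frac1T\int_0^T\frac{X(t)}N\,dt\;\ge\;
1-C\Bigl(\frac1p+\frac1T+\frac1N\Bigr).
\]
\end{theorem}

\begin{proof}
In this proof constants may also depend on $\delta$ and $A$. Put $\theta=2A+4$.
Take $p_0\ge2g$ so large that Lemma~\ref{lem:Q} applies, $\theta\gamma\le1$ and
$C_1\gamma\le c_1/2$. We may assume $\delta N\ge2D\theta$, since otherwise the
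bound is trivial. Let $\tau$ be the first time that $m=0$ or $S<2D\theta$.
Initially $Q\ge c$, and always $Q\le1$. Dynkin's formula for $\log Q$ gives
\[
\E\int_0^{T\wedge\tau}(1-\sigma)\,dt\le C(1+\gamma T).
\]
The right side of (\ref{LQ}) is positive only if $\sigma\ge1/2$. There it is at
most $CN^{\gamma\theta}\le CN$, by (\ref{Qb}). Hence
$\E\,Q^{-\theta}(T\wedge\tau)\le CN^{A+1}$. When $S<2D\theta$ we have
$Q^{-\theta}\ge cN^{\theta/2}=cN^{A+2}$, so the chain stops in this way by time
$T$ with probability at most $C/N$. If it stops at $m=0$, then $X=N$ from then
on. Since $1-X/N\le1-\sigma$ and $\gamma\le C/p$, the theorem follows.
\end{proof}

In particular, the network may be a disjoint union of many complete bipartite
communities of a fixed size, in which a model is drawn from one's own community
with probability $1-\varepsilon$ and uniformly otherwise. In isolation, a
community that has an active inspector and a law-abiding citizen eradicates
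crime with probability tending to one as $p\to\infty$. For any fixed
$\varepsilon>0$, a large society of such communities instead has a long-run
crime rate close to one.

\subsection{Fixation of crime}

Theorems \ref{thm:rate} and \ref{thm:weak} do not identify the absorbing state,
which is selected by rare fluctuations over a very long time. Being close to
$X=N$ is not enough. If a few law-abiding citizens linger, inspectors multiply
and unwatched criminals disappear, after which the survivors can convert
everyone. We must show that this is less likely than the loss of the last
law-abiding citizen.

\begin{theorem}\label{thm:fix}
Fix $g,k,r,D$ and $\delta,A>0$, and let $K=J$. There are $p_0$ and $N_0$, with
$p_0$ independent of $\delta$, such that
\[
\rho_0\le N^{-A}
\]
for every $p\ge p_0$, every network with $N\ge N_0$ and degrees at most $D$, and
every initial state with $S\ge\delta N$.
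\end{theorem}

\begin{proof}
Below, ``$q$ large'' refers to a threshold depending on $g,k,r,D$ and $A$. The
threshold in ``$N$ large'' may also depend on $\delta$, but not on $q$. We
assume both throughout. Put
\[
B=4A+40,\qquad\eta=q^{-1/2},\qquad h=\eta N\sigma^8,\qquad R=\{m\le h\}.
\]
Let $\pi(\omega)$ be the probability that the chain started at $\omega$ reaches
$\{S<2D\}$ without visiting $R$. The plan is to bound the time spent in each
part of $R$, and then to show that $\pi$ is smaller than its reciprocal at the
neighbouring states.

\emph{Step 1: occupation times.} Let $\psi=(\kappa w)^m$, with $0^0=1$ and
$0<\kappa\le1$, and suppose that $m\ge1$ and $w>0$. Offences occur at rate at
least $gwm$ and multiply $\psi$ by at least $1/(\kappa w)$. Reforms occur at rate
at most $Dqm$. Withdrawals do not lower $\psi$. Each link of type $w$ has its
inspector activated at rate at most $Ds$, so by Bernoulli's inequality
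activations contribute at least $-Dsm\psi$. Hence
\[
\cL\psi\ge m\psi\,(g/\kappa-g-Dq-Ds)\ge q\psi
\]
for $\kappa=c/q$ with $c$ small. The bound $\cL\psi\ge q\psi$ is trivial if
$m\ge1$ and $w=0$, and $\cL\psi=0$ if $m=0$. Since $0\le\psi\le1$, Dynkin's
formula gives
\begin{equation}\label{green}
\E\int_0^\infty\psi\,\mathbf 1_{\{m\ge1\}}\,dt\le1/q .
\end{equation}

\emph{Step 2: two bounds outside $R$.} Outside $R$ we have $m\ge1$ and
$1-\sigma\ge2^{-8}\eta$, whereas $\gamma=C_1\eta^2$. So Lemma~\ref{lem:Q} gives
\begin{equation}\label{super}
\cL Q^{-\theta}\le-\tfrac12c_1\theta(1-\sigma)Q^{-\theta}
\qquad\text{outside $R$, if }\theta\ge1,\ m\ge\theta\gamma,\ S\ge2D\theta .
\end{equation}

First take $\theta=Bj$ for an integer $j\ge1$, so that $\theta\gamma\le j$.
Starting outside $R$, the probability of reaching $\{S<2D\}$ without visiting
$R$, and with $m\ge j$ throughout, is at most
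\begin{equation}\label{G}
G_j(\sigma)=\min\Bigl\{1,\bigl[2D^3B\,(j/N)^{1/2}\sigma^{-2}\bigr]^{Bj}\Bigr\}.
\end{equation}
Indeed, $G_j=1$ if $S<2D\theta$. Otherwise, stop $Q^{-\theta}$ on entering $R$,
$\{m<j\}$ or $\{S<2D\theta\}$. By (\ref{super}) and (\ref{Qb}), the probability
is at most
$[(2DBj/N)^{1-\gamma}D^2\sigma^{-2}(j/N)^{-\gamma}]^\theta$, and
$\gamma\le1/4$ gives (\ref{G}). The case $j=1$ shows that $\pi\le N^{-A-1}$ at
the initial state.

Second, we claim that for a constant $c_2>0$,
\begin{equation}\label{top}
\pi\le e^{-c_2N}\qquad\text{whenever }\sigma\ge1/4 .
\end{equation}
At such a state outside $R$ we have
$Q\ge(4D)^{-2}(4^{-8}\eta)^\gamma\ge1/(32D^2)$. Put $\sigma_1=(100D^2)^{-2}$ and
$\theta=\sigma_1N/(2D)$. While $\sigma\ge\sigma_1$ outside $R$, we have
$S\ge2D\theta$ and $m\ge\eta N\sigma_1^8\ge\theta\gamma$, so (\ref{super})
applies. When $\sigma<\sigma_1$ we have $Q\le1/(100D^2)$. Thus
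$\pi\le0.32^{\,\theta}$, which proves (\ref{top}).

\emph{Step 3: exits from $R$.} Define
\[
\xi=\frac{16gD^3}{q}\cdot\frac{Z+m}{N},\qquad\text{so that}\qquad
c\sigma/q\le\xi\le C/q .
\]
Consider a jump from $\omega\in R$ to $\omega_0\notin R$, and let the subscript
$0$ denote values at $\omega_0$. At $\omega$ we have $1\le m\le h$. One jump
changes $h$ by at most $8D\eta\le1/2$, so
\begin{equation}\label{exit}
h_0\ge1/2,\qquad h_0<m_0\le h_0+2\le5h_0 .
\end{equation}
In particular $w_0L\ge S_0\ge N^{7/8}/2$, and hence $w(\omega)\ge w_0/2$. Also
$n_0\le5D\eta\sigma_0^8\le\sigma_0/D\le w_0$. This gives $z_0\le2w_0$ and
$(Z_0+m_0)/N\le3Dw_0$. Therefore, for a constant $C_2\ge1$,
\begin{equation}\label{Psi}
\psi(\omega)\ge\Psi:=(\xi_0/C_2)^{m_0+1}.
\end{equation}
We prove in Steps 4 and 5 that
\begin{equation}\label{goal}
\pi(\omega_0)\le N^{-A-2}\,\Psi .
\end{equation}

This implies the theorem. If crime dies out, the chain visits a state with
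$S<2D$ and $m\ge1$, and such a state is not in $R$. By the strong Markov
property, $\rho_0$ is at most the initial value of $\pi$ plus the expected sum
of $\pi(\omega_0)$ over all exits from $R$. The total jump rate is at most
$CqN$. Thus (\ref{green}), (\ref{Psi}) and (\ref{goal}) give
\[
\rho_0\le N^{-A-1}+CqN\cdot N^{-A-2}\cdot q^{-1}\le N^{-A}.
\]

\emph{Step 4: the minimum of $m$ during an excursion.} Start at $\omega_0$, and
let $\tau$ be the entrance time of $R\cup\{\sigma\ge1/4\}\cup\{S<2D\}$. By
(\ref{super}) with $\theta=1$ and by (\ref{Qb}), $\E\tau\le C/Q_0\le CN^3$. For
$1\le j\le m_0$, let $\tau_j$ be the first time that $m=j$. We split according
to the minimum of $m$ on $[0,\tau]$ and use (\ref{G}) and (\ref{top}):
\begin{equation}\label{split}
\pi(\omega_0)\le e^{-c_2N}+\sum_{j=1}^{m_0}
\E\bigl[G_j(\sigma(\tau_j));\ \tau_j\le\tau,\ h(\tau_j)<j\bigr].
\end{equation}
Fix $j$, put $\theta=Bj$, and let
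\[
F=\xi^{\,m-j}\,C_2^{\,j-h}\,G_j(\sigma).
\]
On the event in the $j$th term of (\ref{split}) we have $F\ge G_j$ at time
$\tau_j$. Before $\tau\wedge\tau_j$ we have $m>j$, $m>h$ and $\sigma<1/4$. At
such states the moves contribute to $\cL F/F$ as follows.
\begin{itemize}
\item A reform leaves $\sigma$ unchanged. Since $(1+1/(Z+m))^{m-j}\le e$, it
multiplies $F$ by at most $eC/q\le1/2$. Its rate is at least $qam$. If
$m\le N/2$, then $X-S\ge N/4$ and so $a\ge1/(4D)$. The contribution is then at
most $-qm/(8D)$, and it is never positive.
\item An offence, with or without a withdrawal, does not raise $Z+m$ and does
not lower $\sigma$. It multiplies $F$ by at most $1/\xi$. Its rate is at most
$gDmw\le gD^2mZ/N$, so the contribution is at most $qm/(16D)$.
\item A withdrawal alone multiplies $F$ by at most $e$, at rate at most $kDm$.
The contribution is at most $Cm$.
\item An activation lowers $\xi$, so it can raise $F$ only by lowering $S$.
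This happens at rate at most $sD^2S$. It lowers $h$ by at most $8Dh/S\le8D$. If
$G_j=1$ it cannot raise $G_j$. If $G_j<1$, then $S\ge2D\theta$ and $\log G_j$
rises by at most $4D\theta/S\le2$. The relative increase of $F$ is therefore at
most $C(h+\theta)/S$, and the contribution is at most $CBm$.
\end{itemize}
Since $q$ is large, $\cL F\le0$ when $m\le N/2$. When $m>N/2$ we use
$j\le5\eta N\le N/4$ to get
\[
\cL F\le CqN\,(C/q)^{N/4}\,C_2^{N/4}\le e^{-N}.
\]
By Dynkin's formula, the $j$th term of (\ref{split}) is at most
$F(\omega_0)+CN^3e^{-N}$.

\emph{Step 5: summation.} As $h_0\ge m_0-2$,
\[
F(\omega_0)\le C_2^2\,\Psi\,(C_2/\xi_0)^{j+1}G_j(\sigma_0).
\]
Put $u=j/N$. By (\ref{exit}), $u\le5\eta\sigma_0^8$. Since $\eta$ is small, this
gives
\[
C_2/\xi_0\le Cq/\sigma_0\le Cu^{-2}\le u^{-3},\qquad
2D^3B\,u^{1/2}\sigma_0^{-2}\le2D^3B\,(5\eta)^{1/4}u^{1/4}\le u^{1/4}.
\]
Moreover $u^j\le1/N$ for $1\le j\le N/e$. Hence
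\[
F(\omega_0)\le C_2^2\,\Psi\,u^{(B/4-6)j}\le C_2^2\,\Psi\,N^{-A-4}.
\]
Summing over $j$ in (\ref{split}),
\[
\pi(\omega_0)\le C_2^2\,\Psi\,N^{-A-3}+e^{-c_2N}+CN^4e^{-N}.
\]
Finally, (\ref{exit}) gives
$\log(1/\Psi)\le7\eta N\sigma_0^8\log(Cq/\sigma_0)\le CN\eta\log q$. For large
$q$ this is at most $\frac12\min(c_2,1)N$. The last two terms are therefore at
most $\Psi N^{-A-3}$ each, and (\ref{goal}) follows.
\end{proof}

\section{Discussion}\label{sec:disc}

The argument behind the paradox has two parts. Inspectors can persist without
taking over only if a fraction $k/r$ of their inspections succeeds, and under
random matching that fraction is the crime rate. Theorem~\ref{thm:rate} shows
that the first part holds on a network as well. The second part fails, because
a severe penalty quickly reforms the opponents of an active inspector, so that
inspected citizens cease to be a fair sample. The success rate of inspections
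stays at $k/r$ while the true crime rate approaches one.

Three balances explain the direction of the effect. Reforms must balance
offences, so caught criminals have frequency of order $1/p$. Withdrawals must
balance activations, so inspectors are equally rare. Unwatched criminals, who
pay no penalty, then multiply until law-abiding citizens are rare too. The
eradication of crime found in \cite{IF} at large $p$ is consistent with this
picture, since on the complete graph nobody is unwatched while any inspector is
active. On large regular networks with uniform observation and a large fixed
penalty, Theorems \ref{thm:rate} and \ref{thm:fix} describe the whole history:
an exponentially long period of high crime, followed by its fixation.

The results have clear limits. They concern proportional imitation of realized
payoffs, under which the speed of reform grows without bound with $p$. They need
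some long-range observation, and so do not cover a lattice with purely local
imitation. The fixation theorem needs uniform observation, and we have not
determined the best threshold $p_0$. It would be interesting to find the
absorbing state selected at moderate penalties, and to learn how fast the
degrees must grow with $N$ before severe penalties become effective again.

\appendix
\section{Transition rates}\label{app}

For sets of links $E_1$ and $E_2$, double stochasticity and $K\ge\varepsilon J$
give
\[
\varepsilon\,|E_1||E_2|/L\le\sum_{e\in E_1,\,e'\in E_2}K(e,e')
\le\min(|E_1|,|E_2|).
\]
At least $(m-bL)_+$ law-abiding citizens have no active inspector. At most
$D^2S$ links belong to inspectors of unwatched criminals. With (\ref{count}) and
(\ref{moves}), the total rates therefore satisfy
\begin{align}
&\text{offences}\le gD\min(m,X),\label{A1}\\
&\text{offences by citizens with no active inspector}
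\ge\varepsilon gS\,(m/L-b)_+,\label{A2}\\
&\text{reforms}\ge\varepsilon qam,\qquad
\text{withdrawals}\ge\varepsilon kbZ,\label{A3}\\
&\text{activations}\le s\min(DZ,aL),\qquad
\text{activations that lower }S\le s\min(D^2S,aL).\label{A4}
\end{align}
For $K=J$ the total rates of offences, reforms and withdrawals are exactly
$gwnL$, $qanL$ and $kzbL$, where $m\le nL\le Dm$ and $bL\le Dm$.

A reform changes neither $S$ nor $Z$, because the reformed citizen has an active
inspector. Offences and withdrawals, alone or together, lower neither $S$ nor
$w$. No jump changes $S$ by more than $D$ or $wL$ by more than $2D$.

\end{document}
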